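\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Quantum Reinforcement Learning Without Resets:\\
A Trainable Control Basis Removes Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot reset its environment may lose all future reward through one early mistake. Regret bounds for a single trajectory therefore rely on assumptions such as a bounded diameter or fast mixing. We show that no such assumption is needed in the quantum framework of Tavakoli and Heidari, where the agent acts through conditional quantum channels with a trainable control basis. We consider finite-dimensional, time-homogeneous environments with bounded rewards, and let the agent read its rewards and adapt its channels to what it has observed. For every $\eta>0$, we construct a learner whose expected regret after $T$ rounds is at most $d^{c(\eta)}T^{1/2+\eta}$ in every such environment, where $d$ is the joint dimension of the state, action and reward registers. The comparator knows the environment, chooses its initial state and has the same quantum memory as the learner, of any finite size. The exponent $1/2$ is optimal. The main ingredient is a structural theorem: in every environment and under every policy, the cumulative reward exceeds its optimal linear growth by at most a nearly diffusive amount. This also makes the optimal long-run reward computable. If the control basis is fixed instead, the worst-case regret is linear and the optimal long-run reward is uncomputable. Our bounds count interactions, and we do not claim computational efficiency.
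\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent has to find out how an environment works while it is being rewarded for its behavior there. The most demanding version of the problem gives the agent a single trajectory, with no resets and no simulator. In classical RL this version has no general solution, because an untried action may lead into a trap. Guarantees are therefore stated in terms of a diameter or a bias span \cite{JOA10,BT09}, which can be arbitrarily large even with three states. Under partial observation, regret bounds typically also need ergodicity and rank conditions \cite{ALA16,XCGZ22}. For general connected models, convergence to the optimal average reward is known \cite{EKM05}, but without a comparable rate.

The single-trajectory problem is natural for quantum devices, which one would like to tune while they keep running. Tavakoli and Heidari \cite{TH26} recently proposed a quantum RL (QRL) framework motivated by the cost of measuring and re-preparing such systems. Their agent and environment interact through \emph{conditional quantum channels} (CQCs). The agent uses the state register only as a control, in a basis that it is allowed to train. They derive unbiased policy-gradient estimators and prove convergence to stationary points. Each gradient estimate, however, uses fresh executions from the initial state, and a stationary point need not be a good policy. It remained open whether an agent in this framework can approach the best possible behavior, how quickly, and whether the environment must be re-prepared for it.

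Other work on QRL does not settle these questions. Planning in quantum partially observable processes is studied in \cite{BBA14}, where goal reachability is shown to be undecidable. Logarithmic regret is possible for episodic classical environments given as quantum oracles \cite{ZHXLW24}. The closest learning result we know is due to Lumbreras, Huang, Hu, Fanizza and Gu \cite{LHHFG26}. Their classical agent achieves square-root regret in the number of episodes against a process with hidden quantum memory. The process restarts in each episode, and the bound depends on the episode length and on an observability constant.

\paragraph{Our contributions.}
We determine the minimax regret exponent on a single trajectory. The environment is finite-dimensional and time-homogeneous, with rewards in $[0,1]$, and is otherwise arbitrary. The agent applies one CQC per round. So that it can learn during the trajectory, we let it read its rewards, record the outcomes of its own operations, and choose later CQCs from this record. All policies of \cite{TH26} are agents of this kind. For every $\eta>0$ we give a learner with regret at most $d^{c(\eta)}T^{1/2+\eta}$ against the best agent started from the best state (Theorem~\ref{thm:regret}). Here $d$ is the joint dimension of the state, action and reward registers, and the bound involves no other property of the environment. The learner's computation is unrestricted.

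The starting point is elementary. A control register feels the back-action of the operation it controls, and when the basis is trainable this back-action can randomize the state. The separation between agent and environment is thus weaker than in classical RL. Randomization is far from a reset, though. If the state has dimension $n$, it puts the agent on a desired trajectory with probability at least $n^{-2}$ and does not tell the agent whether this happened. A failed attempt has to be recognized from the rewards, which is affordable only if the rewards of a successful attempt are steady.

Our main technical result shows that they are, without any mixing assumption. Let $g$ be the optimal reward per round. Under every policy, the reward of $L$ rounds is unlikely to exceed $gL$ by more than $n^{c(\eta)}L^{1/2+\eta}$ (Theorem~\ref{thm:fluct}). Faster growth would need a predictable upward drift on many time scales. The state holds only $O(\log n)$ bits of information about the future, so on most scales the agent could reproduce the drift by randomization and rejection sampling, and would then earn more than $g$.

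Finally, we show that the result is due to the trainable basis, which is the distinctive feature of \cite{TH26}. With a fixed basis, the worst-case regret is linear (Theorem~\ref{thm:lower}). Planning shows the same divide: the optimal long-run reward is computable with a trainable basis and uncomputable with a fixed one (Theorem~\ref{thm:planning}).

Several of our tools have precedents. Abandoning an attempt after poor rewards is standard for infinitely many arms \cite{BCZHS97}. A logarithmic information budget for hidden states is used for prediction in \cite{SKLV18}. Experiments of geometrically increasing length are used in gate set tomography \cite{NGRSYB21}, and we count our experiments with the determinant argument behind the eluder dimension \cite{RV13}.

\section{Preliminaries}

\subsection{Reinforcement learning without resets}

An interaction consists of rounds $t=1,2,\dots$, and round $t$ yields a reward $r_t\in[0,1]$. The state left by one round is the input of the next. We measure performance by the undiscounted return $r_1+\dots+r_T$, so rounds spent on exploration count like all others. Corollary~\ref{cor:discount} translates our result to the discounted return used in \cite{TH26}.

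\subsection{Quantum states, instruments, and conditional channels}

All Hilbert spaces are finite-dimensional and all outcome sets are finite. An \emph{instrument} is a family of completely positive maps whose sum preserves the trace. For a Hermiticity-preserving linear map $\Delta$, we write
\[
\|\Delta\|=\sup_{\omega}\|\Delta(\omega)\|_1 ,
\]
where $\omega$ ranges over density operators. This is the operator norm induced by the trace norm on Hermitian operators. It is submultiplicative and equals $1$ for channels.

\begin{definition}[Conditional quantum channel \cite{TH26}]
A CQC with control $S$ and target $B$ has Kraus operators
\[
K_x=\sum_i\proj{e_i}\otimes F_{i,x},
\qquad \sum_xF_{i,x}^\dagger F_{i,x}=I_B\quad\text{for every } i,
\]
where the \emph{control basis} $(e_i)$ is an orthonormal basis of $S$.
\end{definition}

Control projectors of higher rank, as allowed in \cite{TH26}, are obtained by repeating a Kraus family.

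\section{Single-trajectory framework}

\subsection{Environments, moves, and agents}

There is a state register $S$ of dimension $n\ge2$, an action register $A$ and a reward register $R$. Put $d=\dim(S\otimes A\otimes R)$. The agent also has a private memory $M$ of any finite dimension, and we write $B=A\otimes M$. None of our constants depends on $M$.

In every round the environment applies the same channel to $S$, $A$ and a blank register $R$. Then $R$ is swapped into a fresh storage cell, as in \cite{TH26}. The reward observable is known, and has an eigenbasis $(|y\rangle)$ with eigenvalues $r(y)\in[0,1]$. No later channel acts on the cell, so measuring it immediately in this basis changes the return of no policy. We may therefore describe the environment by an instrument $\cE=(\cE_y)$ on $S\otimes A$. Let $\Theta$ be the set of all such instruments. It contains the action-controlled CQCs of \cite{TH26}.

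\begin{definition}[Agent]
A \emph{move} is a CQC with control $S$ and target $B$, in any control basis. A \emph{round} is one move followed by one use of $\cE$. An \emph{agent} chooses each move as a function of its \emph{record}, which consists of its coin tosses, the Kraus labels $x$ of its earlier moves and the earlier outcomes $y$.
\end{definition}

An agent is defined on all records, including those of probability zero. Agents that ignore the record are the measurement-free policies of \cite{TH26}. In general, $S$ and $B$ may stay entangled throughout the trajectory.

\subsection{Optimal return and regret}

A \emph{run} is a pair $(\omega,\pi)$. Here $\omega$ is an arbitrary state of $S\otimes B$, which is given directly to the first use of $\cE$, and $\pi$ is an agent that makes all later moves. Define
\[
V_T(\cE)=\sup_{(\omega,\pi)}\E[r_1+\dots+r_T].
\]
No agent has a larger expected return from any initial state. Conditioning on the record gives $V_{T+T'}\le V_T+V_{T'}$, so by Fekete's lemma the \emph{optimal gain}
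\[
g(\cE)=\lim_{T\to\infty}\frac{V_T(\cE)}T=\inf_{T}\frac{V_T(\cE)}T
\]
exists. A \emph{learner} is an agent that knows the registers and the reward observable, but knows neither $\cE$ nor the initial state. Its \emph{regret} after $T$ rounds is $V_T(\cE)-\E[r_1+\dots+r_T]$.

For a run, \emph{time $t$} is the moment just before use number $t+1$ of $\cE$, and $\cF_t$ is generated by the record at that moment. Given that record, the rest of the run is again a run. The \emph{excess reward} is
\[
X_t=\sum_{s=1}^t\bigl(r_s-g(\cE)\bigr),\qquad |X_{t+1}-X_t|\le1 .
\]

\subsection{Two basic moves}

\begin{proposition}\label{prop:moves}
Each of the following can be done in one move.
\begin{enumerate}
\item[(i)] \emph{Measurement:} measure $S$ in any orthonormal basis and apply any instrument to $B$.
\item[(ii)] \emph{Scrambling:} for any state $\xi$ of $B$, replace the joint state by $I/n\otimes\xi$.
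\end{enumerate}
Moreover, every state $\omega$ of $S\otimes B$, with marginal $\omega_B$, satisfies
\begin{equation}\label{eq:dom}
\omega\le n^2\,(I/n\otimes\omega_B).
\end{equation}
\end{proposition}

\begin{proof}
Let $(H_x)$ be Kraus operators for the operation on $B$. For (i), take $F_{i,(j,x)}=\delta_{ij}H_x$. For (ii), choose one of the $n^2$ Weyl unitaries $W$ uniformly, diagonalize it as $\sum_i\lambda_i\proj{e_i}$, and take $F_{i,x}=\lambda_iH_x$. Then $K_x=W\otimes H_x$. When $W$ and $x$ are ignored afterwards, the claim follows from
\[
n^{-2}\sum_W(W\otimes I)\,\omega\,(W\otimes I)^\dagger=I/n\otimes\omega_B .
\]
Keeping only the term $W=I$ in this identity gives \eqref{eq:dom}.
\end{proof}

A move cannot reset the system to an arbitrary state. Applied to $I/n\otimes\xi$, for example, it leaves $S$ maximally mixed on average, and no outcome entangles $S$ with $B$. What scrambling provides is a renewal point.

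\begin{lemma}\label{lem:nogain}
For every run that starts from a state $I/n\otimes\xi$ and every bounded stopping time $\sigma$, which may use additional coins, we have $\E X_\sigma\le1$.
\end{lemma}

\begin{proof}
Consider the agent that scrambles, follows the run until time $\sigma$, lets the current round finish, and starts again. Each cycle takes $\sigma+1$ rounds and earns at least $g\sigma+X_\sigma$. The pairs $(\sigma,X_\sigma)$ of different cycles are independent and identically distributed. If $\E X_\sigma>1\ge g$, the renewal-reward theorem gives this agent an average reward above $g$. This contradicts $V_T/T\to g$.
\end{proof}

\section{Learning without resets}

\subsection{Fluctuations of the return}

\begin{theorem}[Nearly diffusive excess reward]\label{thm:fluct}
For every $\eta>0$ there is a constant $c=c(\eta)$ such that, for every $\cE\in\Theta$, every run and every $L\ge1$,
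\[
\Pr\Bigl(\max_{t\le L}X_t\ge n^{c}L^{1/2+\eta}\Bigr)\le\frac14 .
\]
\end{theorem}

At each time, the proof compares the true future with the future after a scramble. By \eqref{eq:dom}, their likelihood ratio is at most $n^2$. From this ratio we build a potential that increases with the scale of observation and never exceeds $2\ln n$. On a scale where it hardly increases, rejection sampling transfers Lemma~\ref{lem:nogain} to the true future. The difficulty is that the remaining scales may differ from one moment to the next. We handle this by a double induction, on the scale and on the value of the potential. The full proof is in Appendix~\ref{app:fluct}.

The \emph{drawdown} after round $t$ is $\max_{s\le t}(X_s-X_t)$.

\begin{corollary}[No traps]\label{cor:steady}
For every $\eta>0$ there is $c=c(\eta)$ such that the following hold for all $\cE\in\Theta$ and $T\ge1$, with $U=n^cT^{1/2+\eta}$.
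\begin{enumerate}
\item[(i)] $gT\le V_T\le gT+U$.
\item[(ii)] There is a run $(\omega_\cE,\pi_\cE)$ whose drawdown stays below $U$ for $T$ rounds with probability at least $3/4$.
\item[(iii)] From every initial state, an agent that knows $\cE$ can obtain expected return at least $gT-2n^2(U+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $b$ be the threshold in Theorem~\ref{thm:fluct} for $L=T$ and $\eta/2$. Applying the theorem at $j$ successive passage times shows that, from any fixed time, $X$ rises by $j(b+1)$ before time $T$ is over with probability at most $4^{-j}$. By a union bound, the largest rise $X^{\uparrow}=\max_{s\le t\le T}(X_t-X_s)$ satisfies
\[
\E X^{\uparrow}\le(b+1)\sum_{j\ge0}\min\{1,T4^{-j}\}\le(b+1)(\log_4T+3).
\]
This gives (i). For (ii), choose a run with $\E X_T\ge-1$, and let $X^{\downarrow}$ be its largest drawdown. Splitting $[0,T]$ into the interval of that drawdown and the two remaining intervals gives $X_T\le2X^{\uparrow}-X^{\downarrow}$. Hence $\E X^{\downarrow}\le2\E X^{\uparrow}+1\le U/4$ for a suitable $c$, and Markov's inequality applies.

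For (iii), scramble to $I/n\otimes(\omega_\cE)_B$, follow $\pi_\cE$ until the drawdown of this attempt reaches $U$, and repeat. By \eqref{eq:dom}, each attempt lasts $T$ rounds with probability at least $3/(4n^2)$. Every initial segment of an attempt falls short of the rate $g$ by at most $U+1$ in total.
\end{proof}

\subsection{The learning algorithm and its regret}\label{sec:alg}

The learner keeps a set $\cV\subseteq\Theta$ of candidate environments and chooses a candidate $\cN\in\cV$ of nearly maximal gain. It uses the agent $\pi_\cN$ only in \emph{monitored} form: the drawdown is computed with the rate $g(\cN)$, and the agent is aborted right after the round in which the drawdown reaches $U$. As long as $\cE\in\cV$, any stretch of a monitored agent then costs at most about $U$ in regret, however long it lasts.

It remains to make do with few stretches. Fix an integer $J$ and put $w=\lceil T^{1/J}\rceil$. For $0\le j\le J$, the \emph{blocks of level $j$} are the nonempty sets of rounds
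\[
\{aw^j+1,\dots,(a+1)w^j\}\cap\{1,\dots,T\},\qquad a=0,1,\dots .
\]
For a block $I$ and $\cE'\in\Theta$, let $\Phi_I(\cE')$ be the channel on $S\otimes B$ and the classical record that carries out $I$ under the monitored agent $\pi_\cN$ in the environment $\cE'$. It begins with the first use of the environment in $I$ and ends with the last. Once the agent is aborted, all further operations leave $S\otimes B$ unchanged and pad the record with blanks. We call $I$ \emph{settled} if
\[
\|\Phi_I(\cE')-\Phi_I(\cE'')\|\le\delta:=w^{-2}\qquad\text{for all }\cE',\cE''\in\cV .
\]

A \emph{test} of $I$ prepares a product state, pretends that the record so far has some value $z$, carries out $I$, and ends with a product measurement that accepts or rejects. We write $f(\cE')$ for its acceptance probability in the environment $\cE'$. Algorithm~\ref{alg} always tests an unsettled block of the lowest level. The preparation procedure and the parameters $J,\zeta,\alpha,\nu$ are specified in Appendix~\ref{app:regret}.

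\begin{algorithm}[t]
\caption{Optimistic learning with monitored restarts, for an epoch of $T$ rounds}
\label{alg}
\begin{algorithmic}[1]
\State Estimate the state of $S$ one round after a scramble, for use in preparations
\State $\cV\gets\Theta$
\While{$\cV\ne\emptyset$}
  \State Choose $\cN\in\cV$ with $g(\cN)\ge\sup_{\cV}g-1/T$
  \If{every block of the monitored agent $\pi_\cN$ is settled}
    \State Until the epoch ends: scramble to $I/n\otimes(\omega_\cN)_B$ and follow $\pi_\cN$ until it is aborted
  \Else
    \State Choose an unsettled block of the lowest level
    \State Choose a test $f$ of that block on which two members of $\cV$ differ by at least $\zeta$
    \State Execute the test $\nu$ times, and let $\widehat f$ be the fraction of acceptances
    \State $\cV\gets\{\cE'\in\cV:|f(\cE')-\widehat f|\le\alpha\}$
  \EndIf
\EndWhile
\State Make arbitrary moves in any remaining rounds
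\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret on a single trajectory]\label{thm:regret}
For every $\eta>0$ there is a constant $c=c(\eta)$ with the following property. For any registers $S,A,R,M$ and reward observable as above, there is a learner such that for every $\cE\in\Theta$, every initial state and every $T\ge1$,
\[
V_T(\cE)-\E[r_1+\dots+r_T]\le d^{\,c}\,T^{1/2+\eta}.
\]
\end{theorem}

The learner runs Algorithm~\ref{alg} in epochs of doubling length. The acceptance probability of a test is a polynomial in the environment, of degree up to $T$. When all blocks of lower levels are settled, however, it is very close on $\cV$ to a polynomial whose degree depends only on $J$. The tests thus behave like linear measurements in dimension $d^{O_J(1)}$, and only $d^{O_J(1)}\log T$ of them can be selected. Each is repeated about $T^{4/J}$ times, up to dimension and logarithmic factors. Appendix~\ref{app:regret} gives the proof.

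\begin{corollary}[Discounted return]\label{cor:discount}
Let $\eta\le1/2$ and $0\le\gamma<1$. The expected discounted return $\E\sum_{t\ge1}\gamma^{t-1}r_t$ of this learner, exploration included, falls short of that of any agent from any initial state by at most $d^{\,c}(1-\gamma)^{-1/2-\eta}$.
\end{corollary}

\begin{proof}
The discounted return is the average of $r_1+\dots+r_T$ with the weights $(1-\gamma)\gamma^{T-1}$, under which $T$ has mean $1/(1-\gamma)$. Apply Theorem~\ref{thm:regret} and Jensen's inequality.
\end{proof}

\subsection{Lower bounds and the role of the control basis}

A \emph{fixed-basis} agent uses the computational basis of $S$ as the control basis of every move. All environments constructed for the next two theorems are action-controlled CQCs.

\begin{theorem}\label{thm:lower}
Let $A$ and $R$ be qubits, with reward values $0$ and $1$.
\begin{enumerate}
\item[(i)] For every $T$, every learner has regret $\Omega(\sqrt T)$ in some environment. Hence, for fixed $n$, the minimax regret is $T^{1/2+o(1)}$.
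\item[(ii)] For $n=3$ and every $T$, every fixed-basis learner has regret at least $(T-1)/2$ in some environment. This holds even against a fixed-basis comparator with the same initial state.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:planning}
Suppose that the environment, the reward values and the initial state are given by algebraic numbers, and that $\dim M$ is given.
\begin{enumerate}
\item[(i)] The optimal long-run reward per round equals $g(\cE)$ for every initial state, and an algorithm computes it to any requested accuracy.
\item[(ii)] No algorithm computes the optimal long-run reward per round of fixed-basis agents to within $1/5$.
\end{enumerate}
\end{theorem}

Here the optimal long-run reward per round is the limit superior of the optimal $T$-round return divided by $T$. Theorem~\ref{thm:lower} carries classical lower bounds over to this setting. For Theorem~\ref{thm:planning}(ii), we hide a probabilistic automaton in the Fourier basis and protect it against phase kicks with an error-detecting code. The proofs are in Appendix~\ref{app:lower}.

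\section{Conclusion and future work}

An agent that reads its rewards and adapts its control basis needs no re-preparation of its environment. In every finite-dimensional, time-homogeneous environment it approaches the globally optimal return on one trajectory, with a regret exponent arbitrarily close to the best possible. Theorems~\ref{thm:fluct} and~\ref{thm:regret} use only the two moves of Proposition~\ref{prop:moves}. They therefore hold for any set of instruments on $S\otimes B$ that contains these moves, when the learner and the comparator both use that set.

\paragraph{Limitations and future work.}
The learner solves planning problems for which we have no efficient algorithm, and our exponent $c(\eta)$ grows quickly as $\eta\to0$. We do not know whether regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable. The learner competes with coherent policies and executes them, but it also measures, and it selects its control basis classically. Finally, the results rely on the back-action that CQCs permit. A model in which the agent must not disturb the state needs a further restriction, and fixing the basis brings back both traps and undecidability.

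\appendix

\section{Proof of Theorem~\ref{thm:fluct}}\label{app:fluct}

Fix the environment, the run and $L$. We consider only times up to $L$, so there are finitely many records. Let $h\ge5$ be an integer, to be chosen from $\eta$ at the end, and put
\[
\kappa=4^h,\qquad b_k=\kappa^k,\qquad \theta=\kappa^{-2},\qquad
\beta=\frac{h+20}{\kappa},\qquad m=\Bigl\lfloor\frac1{80\beta^2}\Bigr\rfloor .
\]
Then $1/\kappa\le\beta\le1/9$ and $m\ge2$.

\subsection{The information potential}

Fix a time $t$ and a value of the record at time $t$ that has positive probability. Let $\omega$ be the conditional state, and let $P$ be the conditional law of the later record. Let $Q$ be the law of the later record when the same agent continues from $I/n\otimes\omega_B$ instead. The probability of a record is a positive linear function of the state, so \eqref{eq:dom} gives $P\le n^2Q$.

Put $\sigma_0=t$. For $k\ge1$, let $\sigma_k=\sigma_k(t)$ be the first time $u\ge t$ with $|X_u-X_t|\ge2b_k$, or $L$ if there is none. Let $Z_k$ be the density of $P$ with respect to $Q$ on $\cF_{\sigma_k}$, and define
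\[
W_0=Z_0=1,\qquad W_k=\min\{Z_k,\,8W_{k-1}\},\qquad G_k(t)=\E_P\ln W_k .
\]
Under $P$, every $W_k$ is positive. As a function of the record at time $t$, the number $G_k(t)$ is $\cF_t$-measurable.

\begin{lemma}\label{lem:potential}
We have $0=G_0(t)\le G_1(t)\le\dots\le2\ln n$. If $k\ge1$ and $G_k(t)-G_{k-1}(t)\le\theta$, then every stopping time $\tau$ with $t\le\tau\le\sigma_k(t)$ satisfies
\[
\E[X_\tau-X_t\mid\cF_t]\le35\,b_k/\kappa .
\]
\end{lemma}

\begin{proof}
The upper bound follows from $W_k\le Z_k\le n^2$. For $y\ge0$,
\[
y\ln\min\{y,8\}\ \ge\ 2y-2\sqrt y\ =\ (y-1)+(\sqrt y-1)^2 .
\]
Indeed, use $\ln\sqrt y\ge1-1/\sqrt y$ for $0<y\le8$, and $\ln8>2$ for $y>8$. Take $y=Z_k/W_{k-1}$, multiply by $W_{k-1}$ and integrate with respect to $Q$. Where $W_{k-1}=0$ we also have $Z_k=0$, so these records contribute nothing. Since $\E_QW_{k-1}\le\E_QZ_{k-1}=1=\E_QZ_k$, we obtain
\[
G_k(t)-G_{k-1}(t)\ge\E_Q\bigl(\sqrt{Z_k}-\sqrt{W_{k-1}}\bigr)^2\ge0 .
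\]
If the left side is at most $\theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:close}
\E_Q|Z_k-W_{k-1}|\le2\sqrt\theta=2/\kappa .
\end{equation}

Put $Y_j=X_{\tau\wedge\sigma_j}-X_{\tau\wedge\sigma_{j-1}}$. It is $\cF_{\sigma_j}$-measurable, and $|Y_j|\le2b_j+2b_{j-1}+2\le3b_j$. Under $Q$, use the following randomized stopping rule. At time $\sigma_j$, for $1\le j<k$, continue with probability $W_j/(8W_{j-1})$. In any case stop at $\tau$. Given the record, the first $j-1$ coins all say ``continue'' with probability $8^{1-j}W_{j-1}$. Lemma~\ref{lem:nogain} therefore gives
\[
\sum_{j=1}^k8^{1-j}\,\E_Q[W_{j-1}Y_j]\le1 .
\]
We isolate the last term and use $\E_QW_{j-1}\le1$ in the others:
\[
\E_Q[W_{k-1}Y_k]\le8^{k-1}+3\sum_{j=1}^{k-1}8^{k-j}b_j
\le b_k\Bigl(\frac1\kappa+\frac{24}{\kappa-8}\Bigr)\le\frac{26\,b_k}\kappa .
\]
By \eqref{eq:close}, $\E_PY_k=\E_Q[Z_kY_k]\le32b_k/\kappa$. Finally, $X_\tau-X_t=Y_k+(X_{\tau\wedge\sigma_{k-1}}-X_t)$, and the second term is at most $2b_{k-1}+1\le3b_k/\kappa$.
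\end{proof}

\subsection{Induction on scale and information}

For integers $k,i\ge0$ put $\ell(k,i)=m^{k-2i}$. Let $\mathsf{Rise}(k,i,t)$ be the event that some time $u\in(t,L]$ satisfies
\[
u-t\le\ell(k,i),\qquad X_u-X_t\ge b_k,\qquad G_k(v)<i\theta\ \text{ for all }v\in[t,u].
\]

\begin{lemma}\label{lem:rise}
For all $k,i\ge0$ and all $t$, we have $\Pr(\mathsf{Rise}(k,i,t)\mid\cF_t)\le1/4$.
\end{lemma}

\begin{proof}
Both this statement and Lemma~\ref{lem:potential} extend from fixed times $t$ to stopping times, by splitting according to the value of the stopping time.

The event is empty if $i=0$, because $G_k\ge0$. It is also empty if $i\ge1$ and $k\le1$, because then $\ell(k,i)<1$. So let $k,i\ge1$. We deduce the statement for $(k+1,i)$ from those for $(k,i)$ and $(k-1,i-1)$, using
\[
\ell(k+1,i)=m\,\ell(k,i)=\ell(k-1,i-1).
\]

Call a time $u\in[t,L]$ \emph{alive} if $u-t\le\ell(k+1,i)$ and $G_k(v)<i\theta$ for all $v\in[t,u]$. Whether $u$ is alive is determined by $\cF_u$, and the alive times form an initial segment of $[t,L]$. Since $G_k\le G_{k+1}$, on $\mathsf{Rise}(k+1,i,t)$ there is an alive $u$ with $X_u-X_t\ge\kappa b_k$.

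Put $t_0=t$, and let $t_{j+1}$ be the first time $u\in(t_j,L]$ with $|X_u-X_{t_j}|\ge b_k$, or $\infty$ if there is none. Step $j$ is \emph{up} if $t_{j+1}$ is alive and $X_{t_{j+1}}>X_{t_j}$. It is \emph{slow} if $t_{j+1}-t_j>\ell(k,i)$. Suppose that $t_j$ is alive. The statement for $(k,i)$ gives
\begin{equation}\label{eq:fast}
\Pr(\text{step $j$ is up and not slow}\mid\cF_{t_j})\le1/4 .
\end{equation}

\emph{Steps have little upward bias.} We claim that
\begin{equation}\label{eq:bias}
\Pr(\text{step $j$ is up}\mid\cF_{t_j})\le1/2+\beta .
\end{equation}
Let $t'$ be the first time from $t_j$ on with $G_{k-1}(t')\ge(i-1)\theta$. Let $u$ be the first time after $t_j$ with $X_u\ge X_{t_j}+2hb_{k-1}$. If the step is up, then $u<t_{j+1}$, because $2hb_{k-1}+1<b_k$. In particular, $u$ is then alive.

First consider the event that $u$ is alive and $u<t'$. Put $s_0=t_j$, and let $s_{a+1}$ be the first time after $s_a$ at which $X\ge X_{s_a}+b_{k-1}$. Each such passage gains at most $b_{k-1}+1\le2b_{k-1}$, so $s_h\le u$. For every $a<h$, the time $s_{a+1}$ is then a witness for $\mathsf{Rise}(k-1,i-1,s_a)$. By successive conditioning, the event has probability at most $4^{-h}=1/\kappa$.

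If the step is up and that event fails, then
\[
t'\text{ is alive},\qquad t'<t_{j+1},\qquad X_{t'}-X_{t_j}\le(2h+1)\,b_k/\kappa .
\]
These conditions are determined by $\cF_{t'}$. Suppose that they hold. Then $G_k(t')-G_{k-1}(t')<\theta$. The time $\tau=t_{j+1}\wedge L$ satisfies $t'\le\tau\le\sigma_k(t')$, since $X$ stays in an open interval of length $2b_k$ before $t_{j+1}$. Let $p'$ be the probability, given $\cF_{t'}$, that the step is up. The increment $X_\tau-X_{t_j}$ is at least $b_k$ in that case and at least $-b_k-1$ always. Lemma~\ref{lem:potential} gives
\[
(2p'-1)b_k-1\le\E[X_\tau-X_{t_j}\mid\cF_{t'}]\le(2h+36)\,b_k/\kappa .
\]
As $b_k\ge\kappa$, we get $p'\le1/2+(h+19)/\kappa$. Adding $1/\kappa$ proves \eqref{eq:bias}.

\emph{A supermartingale.} Put $\mu=80\beta^2\le1$. Let $N_j$ count the slow up steps among the first $j$ steps, and define
\[
\Lambda_j=\exp\Bigl(\beta\,\frac{X_{t_j}-X_t}{b_k}-\mu N_j\Bigr)
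\]
if $t_j$ is alive, and $\Lambda_j=0$ otherwise. An up step multiplies $\Lambda_j$ by at most $e^{\beta+\beta^2}$, and by a further $e^{-\mu}$ if it is slow. Any other step multiplies it by at most $e^{-\beta}$. Let $p$ be the probability in \eqref{eq:bias}. By \eqref{eq:fast}, the expected multiplier is at most
\[
e^{\beta^2}\Bigl[\cosh\beta+(2p-1)\sinh\beta-\bigl(p-\tfrac14\bigr)_+\bigl(1-e^{-\mu}\bigr)\Bigr].
\]
If $p\le3/8$, the bracket is at most $1+\beta^2-\beta/4\le1-\beta^2$. If $p>3/8$, then \eqref{eq:bias} and $1-e^{-\mu}\ge\mu/2$ bound it by $1+4\beta^2-5\beta^2$. In both cases the expected multiplier is at most $1$. So $\Lambda$ is a nonnegative supermartingale with $\Lambda_0\le1$.

On $\mathsf{Rise}(k+1,i,t)$, take an alive $u$ with $X_u-X_t\ge\kappa b_k$, and the last $t_j\le u$. Then $X_{t_j}-X_t\ge(\kappa-1)b_k$. Also $N_j\le m$, because $t_j-t\le m\,\ell(k,i)$. Hence
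\[
\Lambda_j\ge\exp\bigl(\beta(\kappa-1)-\mu m\bigr)\ge e^{18}>4 .
\]
The maximal inequality for nonnegative supermartingales completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
Take $i=\lfloor2\kappa^2\ln n\rfloor+1$. By Lemma~\ref{lem:potential}, the condition $G_k(v)<i\theta$ always holds. Let $k$ be the least integer with $m^{k-2i}\ge L$. Lemma~\ref{lem:rise} gives $\Pr(\max_{t\le L}X_t\ge b_k)\le1/4$, and
\[
b_k\le\kappa^{2i+1}L^{\ln\kappa/\ln m}.
\]
As $h\to\infty$, the ratio $\ln\kappa/\ln m$ tends to $1/2$. Choose $h$ so that it is at most $1/2+\eta$. Since $n\ge2$, we have $\kappa^{2i+1}\le n^c$ for a constant $c$ that depends only on $h$.
\end{proof}

\section{Regret analysis}\label{app:regret}

Fix $0<\eta\le1/2$ and an epoch length $T$. Take $U$ from Corollary~\ref{cor:steady}, and put
\[
J=\lceil4/\eta\rceil,\qquad q=5J,\qquad w=\lceil T^{1/J}\rceil,\qquad
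\delta=w^{-2},\qquad \zeta=\frac{\delta}{20n^6}.
\]
As coordinates on $\Theta$, we use the real and imaginary parts of the independent entries of the Choi matrices of the maps $\cE_y$. There are at most $d^4$ coordinates, each in $[-1,1]$. Let $x(\cE')\in[-1,1]^D$ list all monomials of degree at most $q^J$ in these coordinates, so that $D\le(d^4+1)^{q^J}$. Put
\[
N=\lceil c_1D\ln T\rceil,\qquad \alpha=\frac{\zeta}{6\sqrt N},\qquad
\nu=\lceil\alpha^{-2}\ln T\rceil ,
\]
where $c_1=c_1(J)$ is fixed in Lemma~\ref{lem:count}. For a sufficiently large $c_0=c_0(\eta)$, the condition $T\ge d^{c_0}$ ensures that $w\ge3$ and that $d^4$, $D$, $N$ and $1/\alpha$ are all at most $T$. We assume this condition until the final step.

\subsection{Preparations and tests}

Fix a state $\xi_0$ of $B$. Let $\rho_*$ be the state of $S$ after a round that begins by scrambling to $I/n\otimes\xi_0$, with the outcome $y$ ignored. It does not depend on the past, and in two rounds the learner can produce it and measure it in any basis. Estimating its matrix entries and applying Hoeffding's inequality yields, in $n^{O(1)}\ln T$ rounds, a density operator $\widehat\rho$ with
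\begin{equation}\label{eq:tom}
\|\widehat\rho-\rho_*\|_{\mathrm{op}}\le\frac1{18n}
\end{equation}
except with probability $1/T$. Let $v$ be a unit eigenvector of $\widehat\rho$ for its largest eigenvalue, which is at least $1/n$. Call a unit vector $\psi$ \emph{admissible} if $|\langle v|\psi\rangle|\ge1/3$. Under \eqref{eq:tom}, every admissible $\psi$ has $\langle\psi|\rho_*|\psi\rangle\ge1/(18n)$.

To prepare $\proj\psi\otimes\xi$, scramble in one round. In the next move, measure $S$ in a basis containing $\psi$ and replace $B$ by $\xi$. Repeat until the outcome is $\psi$. Under \eqref{eq:tom} this takes at most $36n$ rounds in expectation, and the state is then given exactly to the environment.

A test of a block $I$ is specified by a record $z$ that is not aborted, an admissible $\psi$, a state $\xi$ of $B$, a unit vector $\varphi$ of $S$, and an operator $0\le O\le\mathbf 1$ on $B$ and the final record. Its acceptance probability is
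\begin{equation}\label{eq:test}
f(\cE')=\Tr\Bigl[(\proj\varphi\otimes O)\,\Phi_I(\cE')\bigl(\proj\psi\otimes\xi\otimes\proj z\bigr)\Bigr].
\end{equation}
A block ends with a use of the environment, also when it is aborted. The final measurement can therefore be the next move. Successive executions give independent Bernoulli variables with mean $f(\cE)$.

\begin{lemma}\label{lem:test}
Every unsettled block has a test $f$ with $|f(\cE')-f(\cE'')|\ge\zeta$ for some $\cE',\cE''\in\cV$.
\end{lemma}

\begin{proof}
Choose $\cE',\cE''\in\cV$ such that $\Delta=\Phi_I(\cE')-\Phi_I(\cE'')$ has $\|\Delta\|>\delta$. Let $\varepsilon$ be the supremum of $|f(\cE')-f(\cE'')|$ over tests. We show that $\|\Delta\|\le18n^6\varepsilon$. The record is classical and $\Delta$ vanishes on aborted records, so we may fix an input record that is not aborted.

Let $(H_a)_{a\le n^2}$ be a Hilbert--Schmidt orthonormal basis of the Hermitian operators on $S$. Then $\|H_a\|_1\le\sqrt n$. Every Hermitian operator $Y$ on $S$ and another system can be written as
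\[
Y=\sum_aH_a\otimes Y_a,\qquad Y_a=\Tr_S[(H_a\otimes\mathbf 1)Y],\qquad\|Y_a\|_1\le\|Y\|_1 .
\]
Diagonalizing the factors expresses every input state as a real combination of states $\proj\psi\otimes\xi$, with total absolute weight at most $n^3$. For any unit vector $\psi$,
\[
\psi\psi^\dagger=\tfrac12(2v+\psi)(2v+\psi)^\dagger+\tfrac12(2v-\psi)(2v-\psi)^\dagger-4vv^\dagger .
\]
After normalization, the three vectors on the right are admissible, and the total absolute weight is $9$.

Now let $Y$ be the image under $\Delta$ of an admissible product input. For every unit vector $\varphi$ we have $\|\langle\varphi|Y|\varphi\rangle\|_1\le2\varepsilon$. Hence $\|Y_a\|_1\le2\sqrt n\,\varepsilon$ and $\|Y\|_1\le2n^3\varepsilon$. Multiplying by the weight $9n^3$ proves the bound.
\end{proof}

\subsection{The number of tests}

For a polynomial in the coordinates of $\cE'$ whose coefficients are Hermiticity-preserving maps, let $\|\cdot\|_*$ be the sum of the norms of the coefficients. This norm is submultiplicative.

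\begin{lemma}\label{lem:poly}
Suppose that $\cV\neq\emptyset$ and that all blocks of levels below $j$ are settled. For every block $I$ of level $j$ there is such a polynomial $\mathcal P_I$, of degree at most $q^j$, with
\[
\|\Phi_I(\cE')-\mathcal P_I(\cE')\|\le T^{-3}\quad(\cE'\in\cV),
\qquad \|\mathcal P_I\|_*\le T^{c_2},
\]
where $c_2$ depends only on $J$.
\end{lemma}

\begin{proof}
We construct the polynomials by induction on $j$, with an error bound $e_j$ and a coefficient bound $\Gamma_j$. At level $0$, the map $\Phi_I$ is affine in $\cE'$, and each coordinate multiplies a map of norm at most $2$. So we take $e_0=0$ and $\Gamma_0=2d^4+1$.

A block $I$ of level $j+1$ consists of at most $w$ blocks $I_a$ of level $j$. Its channel is the composition of the $\Phi_{I_a}$, separated by channels that implement the agent's moves and do not depend on $\cE'$. Fix $\cE_0\in\cV$ and write
\[
\Phi_{I_a}(\cE')=\Phi_{I_a}(\cE_0)+\Delta_a(\cE'),\qquad\|\Delta_a(\cE')\|\le\delta\ \text{ on }\cV .
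\]
Expand the composition and discard the terms with more than $q$ factors $\Delta_a$. On $\cV$ these have total norm at most $\sum_{i>q}(w\delta)^i\le2w^{-q-1}$. In the remaining terms, replace $\Delta_a$ by $\mathcal P_{I_a}-\Phi_{I_a}(\cE_0)$. The result $\mathcal P_I$ has degree at most $q^{j+1}$. Provided that $e_j\le\delta$, the replacement changes the value on $\cV$ by at most
\[
\sum_{i\ge1}\binom wi\,i\,(2\delta)^{i-1}e_j=w(1+2\delta)^{w-1}e_j\le2we_j .
\]
We may thus take $e_{j+1}=2we_j+2w^{-q-1}$. For all $j\le J$ this gives
\[
e_j\le(2w)^jw^{-q}\le w^{-3J}\le\min\{\delta,T^{-3}\},
\]
which also verifies the proviso. At most $(w+1)^q$ terms were kept, so we may take $\Gamma_{j+1}=(w+1)^q(\Gamma_j+1)^q$. Since $w,d^4\le T$, it follows that $\Gamma_j\le T^{c_2}$ for $j\le J$.
\end{proof}

\begin{lemma}\label{lem:count}
For a suitable $c_1=c_1(J)$, Algorithm~\ref{alg} selects fewer than $N$ tests, whatever their outcomes.
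\end{lemma}

\begin{proof}
Suppose that it selects tests $f_1,\dots,f_N$, when the candidate sets are $\cV_1\supseteq\dots\supseteq\cV_N$. The tests may belong to different agents and levels. Each is at the lowest unsettled level of its agent, so Lemma~\ref{lem:poly} and \eqref{eq:test} give $a_i\in\mathbb R^D$ with
\[
\|a_i\|_2\le T^{c_2},\qquad|\langle a_i,x(\cE')\rangle-f_i(\cE')|\le T^{-3}\quad(\cE'\in\cV_i).
\]
Let $\cE_i',\cE_i''\in\cV_i$ be the pair separated by $f_i$, and put $u_i=x(\cE_i')-x(\cE_i'')$. Both members of the pair survived every earlier update. Since $2T^{-3}\le\alpha\le\zeta/2$,
\[
|\langle a_i,u_i\rangle|\ge\zeta/2,\qquad
|\langle a_j,u_i\rangle|\le3\alpha\quad(j<i),\qquad\|u_i\|_2^2\le4D .
\]
Let $\Sigma_i=(\alpha^2/D)\mathbf 1+\sum_{j<i}a_ja_j^{\top}$. Then $u_i^\top\Sigma_iu_i\le9\alpha^2N=\zeta^2/4$, and the Cauchy--Schwarz inequality gives $a_i^\top\Sigma_i^{-1}a_i\ge1$. Therefore $\det\Sigma_{i+1}\ge2\det\Sigma_i$ for every $i\le N$, and
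\[
2^N\le\frac{\det\Sigma_{N+1}}{\det\Sigma_1}
\le\Bigl(1+\frac{ND\,T^{2c_2}}{\alpha^2}\Bigr)^D\le T^{(2c_2+5)D}.
\]
This is false for $c_1=2(2c_2+5)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

The \emph{shortfall} of a set of rounds is the sum of $g(\cE)-r_t$ over them. We bound the expected shortfall of the first $T'$ rounds of an epoch, for any fixed $T'\le T$. For the analysis, let the algorithm continue after the epoch has ended.

Call the epoch \emph{good} if \eqref{eq:tom} holds and every test has $|\widehat f-f(\cE)|\le\alpha$. By Hoeffding's inequality and Lemma~\ref{lem:count}, it fails to be good with probability at most $1/T+2NT^{-2}\le3/T$. This contributes at most $3$ to the expected shortfall.

In a good epoch $\cE$ is never removed from $\cV$, so $g(\cE)\le g(\cN)+1/T$ for every chosen candidate. Replacing $g(\cE)$ by $g(\cN)$ in the rounds that follow $\pi_\cN$ thus costs at most $1$ in total. Measured against $g(\cN)$, every initial segment of a monitored block has shortfall at most $U+1$. Indeed, this shortfall is at most the drawdown at the end of the segment, and the drawdown was below $U$ one round earlier. This holds for every input state and every pretended record that is not aborted. All other rounds have shortfall at most $1$ each. The initial estimation and the tests therefore contribute at most
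\[
n^{O(1)}\ln T+N\nu\,(U+36n+2)
\]
in expectation.

Suppose that the algorithm finds all blocks settled while $\cE\in\cV$. The single block of level $J$ is $\{1,\dots,T\}$, and $\cN\in\cV$. By Corollary~\ref{cor:steady}(ii), the run $(\omega_\cN,\pi_\cN)$ avoids being aborted in the true environment with probability at least $3/4-\delta\ge1/2$. By \eqref{eq:dom}, each attempt from the scrambled state then lasts $T$ rounds with probability at least $1/(2n^2)$. These attempts contribute at most $2n^2(U+1)$ in expectation.

We have $N\nu=O(N^2w^4n^{12}\ln T)$ and $w^4\le16T^{\eta}$. Altogether, from any initial state, the expected shortfall of the first $T'$ rounds is at most
\[
d^{\,c}\,T^{1/2+3\eta}
\]
for some $c=c(\eta)$. If $T<d^{c_0}$, arbitrary moves satisfy the same bound once $c\ge c_0$.

The learner uses epochs of lengths $1,2,4,\dots$. Its expected shortfall after any number $T$ of rounds is bounded by a geometric sum of these estimates. Adding $V_T-gT$, which is bounded in Corollary~\ref{cor:steady}(i), gives regret at most $d^{\,c}T^{1/2+3\eta}$ for a larger $c$. Replacing $\eta$ by $\eta/3$ proves the theorem. \qed

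\section{Lower bounds and planning}\label{app:lower}

Each environment below measures $A$ in the computational basis and applies to $S\otimes R$ a channel that depends on the result. Such a map is an action-controlled CQC whose Kraus label includes the measured action.

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Let the environment leave $S$ unchanged and emit a Bernoulli reward with mean $p_a$, where $a\in\{0,1\}$ is the measured action. Then $V_T=T\max_ap_a$. Given the sequence of actions and rewards, the law of the learner's next action does not depend on $(p_0,p_1)$. The learner is thus a classical randomized algorithm for a two-armed Bernoulli bandit. Every such algorithm has expected regret $\Omega(\sqrt T)$ for some pair of means \cite{ACFS02}. Theorem~\ref{thm:regret} supplies the upper bound on the minimax regret.

(ii) Label the basis of $S$ by \emph{start}, \emph{win} and \emph{lose}, and begin in \emph{start}. The environment measures $S$ in this basis. From \emph{start}, one action leads to \emph{win} and the other to \emph{lose}. These two states are absorbing, and a round yields reward $1$ exactly when it begins in \emph{win}. A fixed-basis move leaves every basis state of $S$ unchanged. For one of the two choices of the winning action, the learner therefore stays in \emph{lose} forever with probability at least $1/2$. An agent that knows the winning action earns $T-1$. \qed

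\subsection{Proof of Theorem~\ref{thm:planning}}

(i) The first statement follows from Corollary~\ref{cor:steady}. With $\eta=1/4$, that corollary gives $0\le V_L/L-g\le n^cL^{-1/4}$ for an absolute constant $c$. It thus suffices to compute $V_L$.

Coin tosses are not needed to approach $V_L$. We can also bound the number of Kraus labels in each move. Delete the zero Kraus operators, fix the control basis and the continuation after each label, and replace $K_x$ by $\sqrt{\lambda_x}K_x$ with $\lambda_x\ge0$. The return is affine in $\lambda$. The conditions $\sum_x\lambda_xF_{i,x}^\dagger F_{i,x}=I_B$ are $n(\dim B)^2$ real linear equations, and they define a bounded polytope. Some optimal vertex has at most $n(\dim B)^2$ nonzero weights. Applying this to every move shows that $V_L$ is the maximum of an explicit polynomial over a compact semialgebraic set. Such a maximum is computable by Tarski's decision procedure.

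(ii) We use the following theorem \cite{CL89,MHC03}. Given a probabilistic finite automaton with rational transition probabilities, and the promise that either some word is accepted with probability above $3/4$ or every word is accepted with probability at most $1/4$, it is undecidable which is the case.

Identify the states of the automaton with distinct elements of $\mathbb F_p$, for a sufficiently large prime $p\ge11$. Following \cite{CDFPW08}, encode a state $s$ as the codeword
\[
(s,\ u,\ u^3+su)\in\mathbb F_p^3
\]
with a fresh uniform $u$. After a fixed shift $(a_1,a_2,a_3)\ne0$ is added, the result can be a codeword only if
\[
3a_2u^2+(3a_2^2+a_1)u+a_2^3+(s+a_1)a_2-a_3=0 .
\]
This is a nonzero polynomial in $u$ of degree at most two, so that happens with probability at most $2/p<1/4$.

Let the computational basis of $S$ be indexed by $\mathbb F_p^3\cup\{\text{win},\text{lose}\}$, and let $(|\widetilde z\rangle)_{z\in\mathbb F_p^3}$ be the Fourier basis of the first part. The actions are the letters of the automaton and an action \emph{stop}. The environment measures $S$ in the basis formed by the Fourier vectors, \emph{win} and \emph{lose}. The last two are absorbing. The reward is $1$ when the outcome is \emph{win}, and $0$ otherwise. A Fourier label that is not a codeword leads to \emph{lose}. On a codeword, a letter makes one transition of the automaton, and the environment prepares the Fourier vector of a fresh encoding. The action \emph{stop} leads to \emph{win} from accepting states and to \emph{lose} from the others. Initially $S$ holds a fresh encoding of the initial state of the automaton, in a product with a fixed state of $B$.

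If some word is accepted with probability above $3/4$, playing it and then \emph{stop} gives long-run reward above $3/4$.

Suppose instead that every word is accepted with probability at most $1/4$. Fixed-basis moves preserve \emph{win} and \emph{lose}. On the remaining subspace, expanding in the characters of $\mathbb F_p^3$ gives
\[
K_x=\sum_{a\in\mathbb F_p^3}Z^a\otimes H_{x,a},
\qquad Z^a|\widetilde z\rangle=|\widetilde{z+a}\rangle ,
\]
for some operators $H_{x,a}$ on $B$. Given the environment's hidden outcomes, $S$ is in a Fourier basis state before the move, and it is measured in that basis after the move. The move therefore amounts to an instrument on $B$, independent of $z$, that outputs $x$ and a shift $a$.

Consider the first round in which the shift is nonzero or the action is \emph{stop}. All earlier rewards are zero, so the shifts and actions up to and including this round are independent of the randomness of the automaton and of the encodings. If the shift is nonzero, the state becomes \emph{lose} with probability at least $3/4$. If it is zero, the state becomes \emph{win} with the acceptance probability of the word played, which is at most $1/4$. If there is no such round, no reward is earned. Every fixed-basis agent thus has expected return at most $T/4$ in $T$ rounds. An approximation to within $1/5$ would distinguish the two cases. \qed

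\end{document}
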